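# HOW FAR A LINE-SPECTRUM SUBSPACE CAN TURN: A SHARP PERTURBATION LAW WITHOUT SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how far the complex span of $s<N$ sinusoids of length $N$ can turn when their frequencies are perturbed. No separation is assumed. Let the frequencies move by at most $\alpha_1\ge\dots\ge\alpha_s$ bins, a bin being $2\pi/N$. For $\alpha_1\le 1/4$, the worst-case distance between the two orthogonal projectors is proved to be $\tanh(2\sum_k\alpha_k/k)+O(\alpha_1\log(1/\alpha_1))$, uniformly in $s$ and $N$. The best Lipschitz constant of the projector is of order $N$ in the Euclidean norm, and is asymptotic to $(N/\pi)\log s$ in the maximum norm as $s\to\infty$. If every frequency moves by at most a fixed $\alpha<1/2$ bins, the worst-case fraction of signal energy retained by the perturbed span is of order $s^{-4\alpha}$. For $\alpha>1/2$ and large $s$ it is zero. These results show how far the Lipschitz regularity estimate behind the recovery theorem of Shen, Romberg and Gu can be improved.

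***Index Terms*—** Off-grid recovery, line spectra, Lipschitz regularity, principal angles, restricted isometry.

## 1. INTRODUCTION

A line-spectrum signal lies in a low dimensional subspace indexed by its frequencies. Compressive subspace estimation [2] controls a random matrix on such a family through the regularity of the map from parameters to projectors. Shen, Romberg and Gu [1] take this route to their recovery theorem. For the matrix $\mathbf V_\omega$ of $s$ atoms, they bound the Euclidean Lipschitz constant of $\mathbf V_\omega\mathbf V_\omega^{\mathrm H}$ by $\sqrt s(2N-1)^2/\pi$ [1, Section 6.4]. That matrix is a multiple of the projector only when the atoms are orthogonal. The true projector involves $(\mathbf V_\omega^{\mathrm H}\mathbf V_\omega)^{-1}$, which is unbounded as frequencies collide.

The regularity of the projector also governs basis mismatch [3]. For clustered frequencies, subspace estimates with constants depending on the cluster sizes appear in [4]. For arbitrary frequencies in continuous time, Chen, Kane, Price and Song [5] showed that moving one frequency by $\alpha$ bins costs a relative error of at most $s^{O(s^2)}\alpha$. Cai, Chen, Shao and Wang reduced this to $O(\alpha)$ [6, Lemma 3.1], [7, Lemma 1.8], which is the best earlier bound known to us. When all frequencies move it gives $O(\sum_k\alpha_k)$, so for equal displacements it is informative only up to order $1/s$ bins.

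A related literature perturbs equispaced points. It includes Kadec's $1/4$ theorem [8] and the power laws for Lebesgue constants studied by Austin and Trefethen [9]. There the unperturbed configuration is fixed and the conditioning of a basis is at issue. Here both configurations are arbitrary and only their spans matter.

### 1.1. Problem Formulation

Throughout, $1\le s<N$, the bin width is $\eta=2\pi/N$, and $c,C$ are positive absolute constants. Let $\mathbf a_\theta=(\mathrm e^{\mathrm in\theta})_{n=0}^{N-1}$. For $\omega\in\mathbb R^s$, let $V_\omega$ be the complex span of the $\mathbf a_{\omega_k}$, and let $P_\omega$ be the orthogonal projector onto it. A frequency repeated $m$ times contributes its atom and the first $m-1$ derivatives. With this convention $P_\omega$ is continuous in $\omega$ (see Section 2), so admitting repetitions changes none of the suprema or infima below.

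If $\Theta$ is the largest principal angle between $V_\omega$ and $V_\gamma$, then

$$\|P_\omega-P_\gamma\|=\sin\Theta,\qquad \min_{0\ne\mathbf x\in V_\omega}\frac{\|P_\gamma\mathbf x\|_2}{\|\mathbf x\|_2}=\cos\Theta. \tag{1}$$

Thus $\sin\Theta$ is the worst relative error in fitting a signal with support $\omega$ on a detected support $\gamma$.

Given $\alpha_1\ge\dots\ge\alpha_s\ge0$ with $\alpha_1>0$, define $\rho$ and $\lambda$ by

$$\tanh\rho=\max\big\{\|P_\omega-P_\gamma\|:\ |\omega_k-\gamma_k|\le\alpha_k\eta\ \text{ for all }k\big\},\qquad \lambda=2\sum_{k=1}^s\frac{\alpha_k}{k}. \tag{2}$$

The frequencies are not ordered, so sorting the $\alpha_k$ loses no generality. The goal is to determine $\rho$.

### 1.2. Main Contribution

The first contribution is Theorem 1: for $\alpha_1<1/2$, the difference $\rho-\lambda$ is bounded in terms of $\alpha_1$ alone. This replaces $\sum_k\alpha_k$ in the earlier bound by $\sum_k\alpha_k/k$, and an example shows that the leading constant is exact. The second is Theorem 2, which gives the power law $s^{-4\alpha}$ for the retained energy and identifies half a bin as the limiting threshold for orthogonality. Two corollaries state the consequences for the Lipschitz and restricted isometry estimates of [1].

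Some ingredients are classical. The reduction to real-rooted polynomials is the Hermite–Biehler decomposition, and counting zeros through growth off the real axis is a standard device [10]. The norm $\sum_k\alpha_k/k$ is known in operator theory as the Matsaev norm [11]. Pushing grid points away from a center is the pattern that shows Kadec's constant to be sharp [8].

## 2. GENERAL INEQUALITIES FOR POLYNOMIALS WITH PRESCRIBED ZEROS

This section passes to the orthogonal complement of $V_\omega$, where collisions cause no difficulty. Let $T_n$ be the span of $\mathrm e^{\mathrm ij\theta}$ for $j=-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2$. An integral without limits denotes the mean over $[-\pi,\pi]$, and $\|p\|^2=\int|p|^2$. Put

$$B_\omega(\theta)=\prod_k\sin\frac{\theta-\omega_k}2,\qquad d_k(\theta)=2\Big|\sin\frac{\theta-\omega_k}2\Big|.$$

The map $\mathbf u\mapsto\sum_nu_n\mathrm e^{-\mathrm i(n-(N-1)/2)\theta}$ is an isometry of $\mathbb C^N$ onto $T_N$. It sends $V_\omega^\perp$ to the polynomials that vanish on $\omega$ with multiplicity, namely

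$$W_\omega=\{B_\omega r:\ r\in T_{N-s}\}.$$

This space is the range of an injective map depending continuously on $\omega$, which gives the continuity of $P_\omega$. The largest principal angle between $W_\omega$ and $W_\gamma$ is again $\Theta$.

The first lemma splits the prescribed zeros into imaginary or real pairs.

**Lemma 1.** *Let $p=B_\omega r\in W_\omega$.*

*(a) For every $t>0$,*
$$\int|p|^2\prod_{k=1}^s\Big(1+\frac{t^2}{d_k^2}\Big)\le\cosh((N-1)t)\,\|p\|^2 .$$

*(b) If $v\in\mathbb R^s$ and $\|v\|_\infty\le y\le\frac{\pi}{2(N-1)}$, then*
$$\int B_{\omega+v}B_{\omega-v}|r|^2\ge\cos((N-1)y)\,\|p\|^2 .$$

*Proof.* See Section 6.1. □

The next lemma says that, where $p$ carries its energy, its zeros are essentially no denser than one per bin.

**Lemma 2.** *Let $d_{(1)}(\theta)\le\dots\le d_{(s)}(\theta)$ be the sorted distances. There is a function $Z\ge0$ with $\|Zp\|\le6N\|p\|$ for all $p\in W_\omega$ such that, whenever $d_{(1)}(\theta)>0$,*
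$$\sum_{l=1}^j\frac1{d_{(l)}(\theta)}\le\frac N\pi\log j+Z(\theta),\qquad 1\le j\le s .$$

*Proof.* See Section 6.2. □

## 3. PERTURBATION ERRORS OF LINE-SPECTRUM SUBSPACES

**Theorem 1.** *Suppose that $\alpha_1<1/2$, and put $X=2+\min\{\lambda,1\}/\alpha_1$. Then*

$$\lambda-2\alpha_1(6+\log X)\ \le\ \rho\ \le\ \lambda+76\alpha_1+\log\sec(\pi\alpha_1). \tag{3}$$

*Proof.* See Sections 6.3 and 6.4. □

Three remarks are in order. First, $X\le2+1/\alpha_1$, so both error terms are bounded independently of $s$ and $N$. For $\alpha_1\le1/4$ this gives

$$\tanh\rho=\tanh\lambda+O(\alpha_1\log(1/\alpha_1)).$$

Second, take all $\alpha_k$ equal to $\alpha$ and fix $\varepsilon\in(0,1)$. As $s\to\infty$, the largest support error that guarantees a fit with relative error $\varepsilon$, for all complex amplitudes, is

$$\alpha=(1+o(1))\,\frac{\operatorname{artanh}\varepsilon}{2\log s}\quad\text{bins}.$$

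Third, the upper bound also holds in the continuous-time setting of [5–7]. To see this, fix the frequencies in bins and let $N\to\infty$, so that the normalized Gram matrices converge.

Small displacements determine the best Lipschitz constants $L_q=\sup_{\omega\ne\gamma}\|P_\omega-P_\gamma\|/\|\omega-\gamma\|_q$.

**Corollary 1.** *Let $1\le q\le\infty$, $1/q+1/q'=1$ and $H=\|(1,\frac12,\dots,\frac1s)\|_{q'}$. Then*

$$\max\{\tfrac12,\ H-6-\log(2+2H)\}\ \le\ \frac{\pi L_q}N\ \le\ H+38 .$$

*In particular $L_2\asymp N$, and $L_\infty=\frac N\pi(\log s+O(\log\log s))$ as $s\to\infty$, uniformly in $N>s$.*

*Proof.* See Section 6.5. □

After division by $N$, which normalizes the atoms, the estimate of [1] is of order $\sqrt sN$. The corollary proves the estimate for the true projector, removes the factor $\sqrt s$, and shows that the order cannot be reduced further.

For displacements of a fixed fraction of a bin, let $\mathcal E(\alpha)$ be the minimum of $\|P_\gamma\mathbf x\|_2^2/\|\mathbf x\|_2^2$ over $\|\omega-\gamma\|_\infty\le\alpha\eta$ and $0\ne\mathbf x\in V_\omega$.

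**Theorem 2.** *If $0<\alpha<1/2$, then*

$$c\cos^2(\pi\alpha)\,s^{-4\alpha}\le\mathcal E(\alpha)\le C\,s^{-4\alpha}. \tag{4}$$

*If $\alpha>1/2$, there is $s_0(\alpha)$ such that $\mathcal E(\alpha)=0$ whenever $N>s\ge s_0(\alpha)$.*

*Proof.* See Section 6.6. □

In [1], regularity serves to bound a restricted isometry constant. Let $\delta$ be the supremum of $|\|\Phi\mathbf x\|_2^2-1|$ over all $\omega$ and all unit vectors $\mathbf x\in V_\omega$. Standard arguments now give the following.

**Corollary 2.** *Let $\Phi\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries, and let $t>0$. With probability at least $1-2\mathrm e^{-t}$,*

$$\delta\le C(\sqrt D+D),\qquad D=\frac1M\Big(s\log\frac{\mathrm eN\log(\mathrm es)}s+t\Big).$$

*Conversely, if $s\ge2$, every matrix with $\delta\le1/2$ has $M\ge cs\log(\mathrm eN/s)$.*

*Proof.* See Section 6.7. □

The two measurement counts have the same order when $N\ge s\log(\mathrm es)$. So the requirement $M\gtrsim s^2\log s$ of [1] can be made linear in $s$ at the price of a logarithm of $N/s$. That price is unavoidable: the $N$-free bound [1, (10)] cannot hold for a constant $\delta$ that is uniform in $\omega$. The corollary concerns $\delta$ only. It makes no claim about the atomic norm minimizer, which need not have $s$ atoms.

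## 4. AN EXTREMAL EXAMPLE

This section describes the pair behind the lower bounds. Fix an integer $L\ge1$ with $8(L+1)\le s$, and consider the $N$-point grid

$$\Gamma=\{j\eta:\ j\in\tfrac{s-1}2+\mathbb Z,\ -N/2<j\le N/2\}.$$

Put $\theta_*=(s+1)\eta/2\le\pi$. Exactly $s$ grid points satisfy $|\theta|<\theta_*$; call them inner. The other $N-s$ points form the outer set $\mathcal O$, which contains $\theta_*$. Let $\beta$ be whichever of $(L+\frac12)\eta$ and $(L+1)\eta$ lies in $\Gamma$. Note that $\beta<\pi/4$.

Start from the inner points, delete $\pm\beta$, and add two frequencies $\pm\xi$ with $\beta<\xi<\theta_*$. This gives a symmetric configuration of $s$ frequencies with two holes. Perturb it in two mirror-image ways:

- To obtain $\omega$, replace $\beta\pm l\eta$ by $\beta\pm(l+\alpha_{4l})\eta$ for $l=1,\dots,L$.
- To obtain $\gamma$, replace $-\beta\pm l\eta$ by $-\beta\pm(l+\alpha_{4l})\eta$ for $l=1,\dots,L$.

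The two groups of moved points are disjoint because $\beta>L\eta$. For each $l$, four frequencies differ by $\alpha_{4l}$ bins. Giving them the labels $4l-3,\dots,4l$ makes the pair admissible in (2).

The idea is as follows. The frequency $\xi$ is tuned so that the subspace nearly contains one combination of the two missing atoms and nearly misses another. Each displacement changes the balance between the holes in inverse proportion to its distance from the nearer hole. All these changes have the same sign, which produces the harmonic sum $\lambda$. Section 6.4 gives the exact computation.

## 5. CONCLUSION

For displacements below half a bin, the worst-case rotation of a line-spectrum subspace is governed by the harmonic sum of the sorted displacements, with an exact leading constant and no separation assumption. This settles the order of the Lipschitz constant sought in [1]. Two finer questions remain open: whether the $\log\log s$ term in Corollary 1 can be reduced, and what the order of $\mathcal E(\alpha)$ is at $\alpha=1/2$.

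## 6. PROOF

### 6.1. The Proof of Lemma 1

We first reduce to real zeros. Put $m=N-1-s$ and assume $r\ne0$. After reflecting zeros in the unit circle and multiplying by a power of $z$, we have $|r(\theta)|=|g(\mathrm e^{\mathrm i\theta})|$, where $g$ has degree $m$ and all its zeros in the closed unit disc. Both inequalities are linear and continuous in the coefficients of $|r|^2$, so we may assume that the zeros lie in the open disc.

Let $g^*(z)=z^m\overline{g(1/\bar z)}$. For $m\ge1$, the Blaschke product $g/g^*$ takes each of the values $\pm1$ exactly $m$ times on the circle. Hence $|g\pm g^*|^2$ are positive multiples of functions $B_\zeta^2$ with $\zeta\in\mathbb R^m$. On the circle,
$$4|g|^2=|g+g^*|^2+|g-g^*|^2.$$
It therefore suffices to treat $p=B_\zeta$, where $\zeta\in\mathbb R^{N-1}$ extends $\omega$. For $m=0$ this is already the case up to a scalar.

For $\zeta\in\mathbb R^n$, the function $B_\zeta=\sum_{|j|\le n/2}b_j\mathrm e^{\mathrm ij\theta}$ is real. For every complex $z$,

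$$\int\prod_{k=1}^n\Big(\sin^2\frac{\theta-\zeta_k}2-\sin^2\frac z2\Big)=\int B_\zeta(\theta+z)B_\zeta(\theta-z)=\sum_j|b_j|^2\cos(2jz). \tag{5}$$

For (a), take $n=N-1$ and $z=\mathrm it$. Since $\sinh^2(t/2)\ge t^2/4$, the first integrand is at least $p^2\prod_{k\le s}(1+t^2/d_k^2)$. The last sum is at most $\cosh(nt)\|p\|^2$.

For (b), define
$$\Psi_n(\zeta,u)=\int\prod_{k=1}^n\Big(\sin^2\frac{\theta-\zeta_k}2-u_k\Big),\qquad 0\le u_k\le\sin^2\frac y2 .$$
We claim that $\Psi_n(\zeta,u)\ge\cos(ny)\|B_\zeta\|^2$ for $0\le n\le N-1$. The right side is nonnegative, and the case $n=0$ is trivial.

Each derivative $\partial\Psi_n/\partial u_k$ is the negative of a value of $\Psi_{n-1}$, so it is nonpositive by induction. Thus $\Psi_n$ is smallest when every $u_k=\sin^2(y/2)$, and there (5) with $z=y$ proves the claim. Finally take $n=N-1$, with $u_k=\sin^2(v_k/2)$ for $k\le s$ and $u_k=0$ otherwise. □

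### 6.2. The Proof of Lemma 2

Let $\Lambda_j(t)=\sum_{l\le j}\log(1+t^2/d_{(l)}^2)$ and $\Lambda=\Lambda_s$. Since $\int_0^\infty t^{-2}\log(1+t^2/d^2)\,dt=\pi/d$,

$$\pi\sum_{l\le j}\frac1{d_{(l)}}=\int_0^\infty\frac{\Lambda_j(t)}{t^2}\,dt. \tag{6}$$

Put $Y=\int_{1/N}^\infty t^{-2}(\Lambda(t)-Nt)_+\,dt$, and split (6) at $1/N$ and $T=j/N$.

*The range $t\le1/N$.* Write $x_k=1/(Nd_k)$. A term with $x_k\le1$ contributes at most $Nx_k^2\le N\log(1+x_k^2)/\log2$. A term with $x_k>1$ contributes at most $\pi Nx_k$. Summing over the latter terms only,
$$\Big(\sum x_k\Big)^2\le\sum x_k^2+2\sum_{k<l}x_k^2x_l^2\le2\mathrm e^{\Lambda(1/N)}.$$
Using $\Lambda\le(2/\mathrm e)\mathrm e^{\Lambda/2}$, this range contributes at most $6N\mathrm e^{\Lambda(1/N)/2}$.

*The range $1/N\le t\le T$.* It contributes at most $N\log j+Y$.

*The range $t\ge T$.* Here $\Lambda_j(t)\le\Lambda(T)+2j\log(t/T)$. Since $\Lambda$ is increasing, the contribution is at most
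$$\frac{\Lambda(T)}T+2N\le2\int_T^{2T}\frac{\Lambda(t)}{t^2}\,dt+2N\le2Y+4N.$$

The pointwise inequality therefore holds with $\pi Z=6N\mathrm e^{\Lambda(1/N)/2}+3Y+4N$.

Now let $\|p\|=1$, and regard $|p|^2d\theta/2\pi$ as a probability measure. Lemma 1(a) gives $\mathbb E\,\mathrm e^{\Lambda(t)}\le\mathrm e^{Nt}$. Hence $\mathbb P(\Lambda(t)-Nt>u)\le\mathrm e^{-u}$ and $\mathbb E(\Lambda(t)-Nt)_+^2\le2$. Minkowski's inequality yields $(\mathbb EY^2)^{1/2}\le\sqrt2N$. Therefore
$$\pi\|Zp\|\le(6\sqrt{\mathrm e}+3\sqrt2+4)N<6\pi N.\qquad\square$$

### 6.3. The Proof of the Upper Bound in Theorem 1

Let $\omega,\gamma$ attain the maximum in (2), so that $\cosh\rho=\sec\Theta$. Put $m=(\omega+\gamma)/2$ and $\Delta=\gamma-\omega$. For $r\in T_{N-s}$ and $|t|\le1/2$, let $p_t=B_{m+t\Delta}r$, normalized by $\|p_0\|=1$. Then
$$\partial_tp_t=F_tp_t,\qquad F_t(\theta)=-\frac12\sum_k\Delta_k\cot\frac{\theta-m_k-t\Delta_k}2 .$$

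Apply Lemma 2 to the configuration $m+t\Delta$, and set $\alpha_{s+1}=0$. Rearrangement, summation by parts and $\log j\le\sum_{l\le j}1/l$ give
$$|F_t|\le\eta\sum_l\frac{\alpha_l}{d_{(l)}}=\eta\sum_j(\alpha_j-\alpha_{j+1})\sum_{l\le j}\frac1{d_{(l)}}\le\lambda+\eta\alpha_1Z .$$

Let $\tilde F_t$ be $F_t$ clipped to $[-\lambda,\lambda]$, and put $\epsilon=12\pi\alpha_1$. Then
$$\partial_tp_t=\tilde F_tp_t+g_t,\qquad\|g_t\|\le\epsilon\|p_t\|.$$
Gronwall's inequality gives $\|p_t\|\le\mathrm e^{(\lambda+\epsilon)|t|}$. For almost every $\theta$, variation of constants gives
$$p_t=\exp\Big(\int_0^t\tilde F_u\,du\Big)p_0+\int_0^t\exp\Big(\int_\tau^t\tilde F_u\,du\Big)g_\tau\,d\tau .$$
At $t=\pm1/2$, the multiplier of $p_0$ lies in $[\mathrm e^{-\lambda/2},\mathrm e^{\lambda/2}]$. The last term has norm at most $\mathrm e^{\lambda/2}(\mathrm e^{\epsilon/2}-1)$. Writing $p_\pm=p_{\pm1/2}$, we obtain

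$$\|p_+-p_-\|\le2\sinh\frac\lambda2+2\mathrm e^{\lambda/2}(\mathrm e^{\epsilon/2}-1)\le2\sinh\Big(\frac\lambda2+\epsilon\Big). \tag{7}$$

Lemma 1(b), applied at $m$ with $y=\pi\alpha_1/N$, gives $\langle p_+,p_-\rangle\ge\cos(\pi\alpha_1)>0$. Up to scaling, $p_-$ ranges over all of $W_\omega$, while $p_+\in W_\gamma$. Hence
$$\sec\Theta\le\max_r\frac{\|p_+\|\|p_-\|}{\langle p_+,p_-\rangle}\le1+\max_r\frac{\|p_+-p_-\|^2}{2\langle p_+,p_-\rangle}.$$
Together with (7), this reads
$$\sinh(\rho/2)\le\sqrt{\sec(\pi\alpha_1)}\,\sinh(\lambda/2+\epsilon).$$
Since $a\sinh x\le\sinh(x+\log a)$ for $a\ge1$, we get $\rho\le\lambda+24\pi\alpha_1+\log\sec(\pi\alpha_1)$. Finally $24\pi<76$. □

### 6.4. The Proof of the Lower Bound in Theorem 1

If $s<8X$, then $\lambda\le2\alpha_1(1+\log(8X))$ and the lower bound is negative. Otherwise use the pair of Section 4 with $L+1=\lfloor s/(4X)\rfloor$. Then
$$K:=\theta_*/\beta\ge2X,\qquad s/(4X)\le4L+3\le s .$$

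**Step 1: reduction to one matrix entry.** Sampling on $\Gamma$ identifies $T_N$ isometrically with $\mathbb C^\Gamma$ under the normalized counting measure. Let $E=\mathcal O\cup\{\pm\beta\}$, so that $|E|=N-s+2$, and let $w=B_\omega B_\gamma$. This weight has three properties:

- It is even, because $\gamma$ is a rearrangement of $-\omega$.
- It vanishes on $\Gamma\setminus E$, because each such point belongs to $\omega$ or to $\gamma$.
- It is positive on $E$, because no segment from $\omega_k$ to $\gamma_k$ meets $E$.

Let $A_\omega,A_\gamma,A:T_{N-s}\to\mathbb C^\Gamma$ denote multiplication by $B_\omega$, $B_\gamma$ and $\sqrt w$. Then $A_\omega^*A_\gamma=A^*A$. This operator is invertible, since a nonzero element of $T_{N-s}$ has at most $N-s-1$ zeros. Define
$$\Pi=A_\gamma(A^*A)^{-1}A_\omega^*,\qquad R=A(A^*A)^{-1}A^* .$$
Here $\Pi$ projects onto $W_\gamma$ along $W_\omega^\perp$, and $R$ is the orthogonal projector onto the range of $A$.

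Let $Q$ be the orthogonal projector onto $W_\omega$. Then $Q\Pi=Q$ and $\Pi Q=\Pi$, so $\Pi=Q+(I-Q)\Pi Q$. The second term has norm at most $\tan\Theta$, because $\|(I-Q)v\|\le\tan\Theta\,\|Qv\|$ on $W_\gamma$. It is an off-diagonal block, so
$$\|\Pi-\Pi^*\|\le\tan\Theta\le\sinh\rho .$$

On $E$, put $g=B_\gamma/\sqrt w=\sqrt w/B_\omega$. For $\theta,\theta'\in E$, the matrix entries satisfy
$$(\Pi-\Pi^*)_{\theta\theta'}=R_{\theta\theta'}\Big(\frac{g(\theta)}{g(\theta')}-\frac{g(\theta')}{g(\theta)}\Big).$$
Set $\mu=\log|B_\omega(\beta)/B_\omega(-\beta)|$. Since $w$ is even, the entry at $(\beta,-\beta)$ gives

$$\sinh\rho\ge2|R_{\beta,-\beta}|\sinh\mu. \tag{8}$$

**Step 2: the choice of $\xi$.** For $\theta\in E$, let $b(\theta)=1/\prod_{\theta'\in E\setminus\{\theta\}}\sin\frac{\theta-\theta'}2$. Then
$$\sum_{\theta\in E}b(\theta)f(\theta)=0\qquad\text{for all }f\in T_{N-s+1}.$$
Indeed, $f(z)/\prod_{\theta\in E}\sin\frac{z-\theta}2$ is $2\pi$-periodic and decays as $|\operatorname{Im}z|\to\infty$, so its residues sum to zero.

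It follows that the two vectors
$$v_1=\frac{b\cos(\theta/2)}{\sqrt w},\qquad v_2=\frac{b\sin(\theta/2)}{\sqrt w}$$
in $\mathbb C^E$ are orthogonal to the range of $A$. They are orthogonal to each other, because $E$ and $b^2/w$ are symmetric modulo $2\pi$. By a dimension count, they span the orthogonal complement of that range in $\mathbb C^E$.

Let $u_j=\sum_{\theta\in\mathcal O}v_j(\theta)^2/(2v_j(\beta)^2)$ for $j=1,2$. The products $v_1(\beta)v_1(-\beta)$ and $v_2(\beta)v_2(-\beta)$ have opposite signs, so
$$2|R_{\beta,-\beta}|=\Big|\frac1{1+u_1}-\frac1{1+u_2}\Big| .$$
On $\mathcal O$ we have $\theta_*\le|\theta|\le\pi$. By convexity of the tangent,
$$u_1\le u_2\tan^2(\beta/2)\cot^2(\theta_*/2)\le u_2/K^2.$$

The weight $w$ depends on $\xi$ only through the factor $(\sin^2\frac\theta2-\sin^2\frac\xi2)^2$. Hence $u_2$ is continuous in $\xi\in(\beta,\theta_*)$. It tends to $0$ at the left endpoint and to $\infty$ at the right endpoint. Choose $\xi$ with $u_2=K$. Then $u_1\le1/K$, and

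$$2|R_{\beta,-\beta}|\ge\kappa:=\frac{K-1}{K+1}. \tag{9}$$

**Step 3: the size of $\mu$.** In the symmetric starting configuration, $|B|$ takes the same value at $\pm\beta$. A pair of frequencies $\beta\pm x$ with $0<x<2\beta$ contributes the factor $\sin^2(x/2)$ at $\beta$, and the factor $\sin^2\beta-\sin^2(x/2)$ at $-\beta$. The latter is positive and decreasing in $x$. Using $\cot x\ge1/x-1$ on $(0,\pi/2]$, we obtain
$$\mu\ge2\sum_{l=1}^L\log\frac{\sin((l+\alpha_{4l})\eta/2)}{\sin(l\eta/2)}\ge\sum_{l=1}^L\alpha_{4l}\,\eta\cot\frac{(l+1)\eta}2\ge\sum_{l=1}^L\alpha_{4l}\Big(\frac2{l+1}-\eta\Big).$$
Since $L\eta<1$, the last sum is at least $2\sum_{l\le L}\alpha_{4l}/l-3\alpha_1$. By monotonicity of the $\alpha_k$,
$$2\sum_{l=1}^L\frac{\alpha_{4l}}l\ge2\sum_{k=4}^{4L+3}\frac{\alpha_k}k\ge\lambda-2\alpha_1\Big(\frac{11}6+\log(4X)\Big).$$
Thus $\mu\ge\mu_0:=\lambda-2\alpha_1(5+\log X)$.

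We may assume $\mu_0>0$. By (8) and (9), $\sinh\rho\ge\kappa\sinh\mu_0$. This implies both $\rho\ge\kappa\mu_0$ and $\rho\ge\mu_0+\log\kappa$. Moreover $1-\kappa\le\log(1/\kappa)\le2/(K-1)\le2/X$. Hence
$$\rho\ge\mu_0-\frac2X\min\{\lambda,1\}\ge\mu_0-2\alpha_1 .\qquad\square$$

### 6.5. The Proof of Corollary 1

Given any $\omega\ne\gamma$, let the $\alpha_k$ be their sorted displacements in bins. Cut the segment between them into $m$ equal pieces, apply (3) to each piece, and let $m\to\infty$. Since $m\log\sec(\pi\alpha_1/m)\to0$,

$$\|P_\omega-P_\gamma\|\le\lambda+76\alpha_1. \tag{10}$$

Hölder's inequality gives the upper bound.

For the lower bound, choose a nonincreasing nonnegative vector $a$ with $\|a\|_q=1$ and $\sum_ka_k/k=H$. Apply (3) with $\alpha_k=ta_k$ and let $t\downarrow0$. This gives
$$\pi L_q/N\ge H-a_1\big(6+\log(2+2H/a_1)\big).$$
The subtracted term increases with $a_1$, and $a_1\le1$.

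Finally, take $\omega=(0,-\eta,\dots,-(s-1)\eta)$ and move its first frequency to a small $h>0$. Since $\mathbf a_\eta\perp V_\omega$, the projector moves by at least
$$\frac{|\langle\mathbf a_h,\mathbf a_\eta\rangle|}N=\frac{\sin(Nh/2)}{N\sin((\eta-h)/2)}.$$
Letting $h\downarrow0$ gives $L_q\ge1/(2\sin(\pi/N))\ge N/(2\pi)$. □

### 6.6. The Proof of Theorem 2

Let $\alpha<1/2$ and take all $\alpha_k=\alpha$. By (1), $\mathcal E(\alpha)=\operatorname{sech}^2\rho$, which lies between $\mathrm e^{-2\rho}$ and $4\mathrm e^{-2\rho}$. Also $0\le\lambda-2\alpha\log s\le1$, and $\alpha\log X\le\alpha\log(2+1/\alpha)$ is bounded. Thus (4) follows from (3).

For the second statement we may assume $1/2<\alpha<1$. Fix $\sigma\in(0,1/4)$ with $(1-2\sigma)\alpha>1/2$. Put $\ell=\lceil\sigma N\rceil$, $n=N-\ell$ and $y=\pi\alpha/N$. For large $N$, we have $\ell\le n$ and $\cos(ny)\le\cos((1-2\sigma)\pi\alpha)<0$. Let
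$$S=\sin\frac{n\theta}2,\qquad f=\frac{\sin(\ell\theta/2)}{\sin(\theta/2)},\qquad x_k=\frac{\sin^2(y/2)}{\sin^2(\theta/2-\pi k/n)} .$$
Then $p=Sf\in T_N$ has $N-1$ real zeros counted with multiplicity, and $\|f\|^2=\ell$. Taking products over $-n/2<k\le n/2$,
$$S^2\prod_k(1-x_k)=S(\theta+y)S(\theta-y)=\frac{\cos(ny)-\cos(n\theta)}2,$$
$$S^2\prod_k(1+x_k)\le S(\theta+\mathrm iy)S(\theta-\mathrm iy)\le\cosh\pi .$$
The mean of the first expression against $f^2$ is $\ell\cos(ny)/2$, because $f^2$ has degree less than $n$.

Now keep only the factors with $|k|\le J$. For $|\theta|\le\pi J/n$, each omitted $x_k$ is at most $\pi^2/(4k^2)$. By the second display, the first expression changes there by $O(1/J)$. Elsewhere it changes by $O(1)$, and that region contributes at most $n/J\le\ell/(\sigma J)$ to $\int f^2$. Therefore
$$\int p^2\prod_{|k|\le J}(1-x_k)=\ell\Big(\frac{\cos(ny)}2+O\Big(\frac1{\sigma J}\Big)\Big)<0$$
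for a suitable $J=J(\alpha)$. Choose $s_0(\alpha)$ so that $N>s\ge s_0(\alpha)$ ensures the requirements on $N$ above and $2J+1\le\min\{s,n\}$.

Let $m\in\mathbb R^s$ list $s$ zeros of $p$, including $2\pi k/n$ for $|k|\le J$. Let $v$ equal $y$ on these $2J+1$ coordinates and $0$ on the others. The Hermitian form
$$r\mapsto\int B_{m+tv}B_{m-tv}|r|^2$$
on $T_{N-s}$ is positive definite at $t=0$. At $t=1$ it is negative on $r=p/B_m$. So it is singular at some $t\in(0,1)$, and then a nonzero element of $W_{m-tv}$ is orthogonal to $W_{m+tv}$. For this pair $\Theta=\pi/2$, and each displacement is at most $2y=\alpha\eta$. □

### 6.7. The Proof of Corollary 2

Let $0<\varepsilon\le1$. By (10), rounding to a uniform grid of $G=\lceil CN\log(\mathrm es)/\varepsilon\rceil$ frequencies moves $P_\omega$ by at most $\varepsilon$. There are at most $(2\mathrm eG/s)^s$ rounded multisets. Hence the unit vectors of $\bigcup_\omega V_\omega$ have a $2\varepsilon$-net of size at most $(2\mathrm eG/s)^s(3/\varepsilon)^{2s}$.

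Let $\mathcal S$ be the set of their real parts, which also contains their imaginary parts. Dudley's inequality bounds its Gaussian width by
$$w(\mathcal S)\le C\sqrt{s\log(\mathrm eN\log(\mathrm es)/s)}.$$
For a symmetric subset $\mathcal S$ of the unit ball, the matrix deviation inequality [12] states that, with probability at least $1-2\mathrm e^{-t}$,
$$\sup_{\mathbf v\in\mathcal S}\big|\|\Phi\mathbf v\|_2-\|\mathbf v\|_2\big|\le C\,\frac{w(\mathcal S)+\sqrt t}{\sqrt M}.$$
Applying it to the real and imaginary parts proves the first statement.

For the converse, let $U$ be the unitary Fourier matrix, and stack the real and imaginary parts of $\Phi U$. This real $2M\times N$ matrix has restricted isometry constant at most $1/2$ at order $2k$, where $k=\lfloor s/2\rfloor$. Any such matrix has at least $ck\log(\mathrm eN/k)$ rows [13, Corollary 10.8]. □

## 7. REFERENCES

[1] X. Shen, J. Romberg, and Y. Gu. Robust off-grid recovery from compressed measurements. In *Proc. IEEE ICASSP*, 2014.

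[2] W. Mantzel. *Parametric estimation of randomly compressed functions*. PhD thesis, Georgia Institute of Technology, 2013.

[3] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank. Sensitivity to basis mismatch in compressed sensing. *IEEE Transactions on Signal Processing*, 59(5):2182–2195, 2011.

[4] D. Batenkov, B. Diederichs, G. Goldman, and Y. Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. *arXiv:1909.01927*, 2019.

[5] X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *Proc. IEEE FOCS*, 2016.

[6] D. Cai, X. Chen, X. Shao, and Y. Wang. Improved algorithms for learning Fourier-sparse signals. *arXiv:2608.06385*, 2026.

[7] D. Cai, X. Chen, X. Shao, and Y. Wang. Learning Fourier-sparse signals and multiband signals. *arXiv:2609.02977*, 2026.

[8] R. M. Young. *An Introduction to Nonharmonic Fourier Series*. Academic Press, 1980.

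[9] A. P. Austin and L. N. Trefethen. Trigonometric interpolation and quadrature in perturbed points. *SIAM Journal on Numerical Analysis*, 55(5):2113–2122, 2017.

[10] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[11] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[12] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169. Springer, 2017.

[13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
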